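# Minimal lottery designs need not be unions of covering designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard way to guarantee two matches in a draw of $p$ balls is to take a disjoint union of $p-1$ covering designs. We show that for every ticket size $k$ in a set of natural density one, this construction uses at least $c_kp$ unnecessary tickets, with $c_k>0$, when $p$ is large and the number of balls is suitably chosen. If $k\equiv1\pmod 4$ and $k\ge325$, then for every $p\geq 3$ it fails to be minimal for some number of balls. It also fails for $48$ balls, tickets of size seven and draws of size four.

## 1. Introduction

An $(n,k,p,2;j)$-lottery design consists of $n$ balls and $j$ tickets, each listing $k$ balls, such that every draw of $p$ balls shares at least two with some ticket. The least possible $j$ is $L(n,k,p,2)$, and a design of that size is *minimal*. For $p=2$ this is the covering number $C(n,k,2)$. Dividing the balls into $p-1$ classes and covering the pairs of each class separately gives
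$$L(n,k,p,2)\le S(n,k,p):=\min_{a_1+\dots+a_{p-1}=n}\ \sum_{i=1}^{p-1}C(a_i,k,2).$$

Cushing and Stewart [CS23], correcting and extending [BvR98], computed $L(n,6,6,2)$ for $32\le n\le70$. They deduced that it equals $S(n,6,6)$ throughout that range. Equality also holds for $k=p=3$ [Bro81] and in the infinite families of [FSZ96]. For fixed $k$ and $p$, the two sides are asymptotically equal as $n\to\infty$, by the Turán-type argument of [HOS64].

We ask whether the equality found in [CS23] is a general fact about lottery designs. The answer is no. We know of no earlier proof that the inequality can be strict.

**Main Theorem.** *Let $p\ge3$ and put $s=p-1$.*

*(i) Let $k=4m+1\ge325$ and $n=(13m+1)s+\lfloor 4s/5\rfloor$. Then*
$$L(n,k,p,2)\le 13s,\qquad S(n,k,p)\ge 13s+\frac7k\left\lfloor\frac{4s}5\right\rfloor .$$
*If also $k\ge17s$, then $L(n,k,p,2)=13s$.*

*(ii) Let $r$ be a prime power and $q=r^2$. Suppose that $k=(q+1)m+\rho\ge12q^3$, where $m,\rho$ are integers and $1\le\rho\le r/100$. Put $n=s\big((q^2+q+1)m+\rho(q-r+1)\big)$. Then*
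$$S(n,k,p)-L(n,k,p,2)>\frac{\rho q s}{3k}-1 .$$

*(iii) If $3$ divides $s$, then $L(16s,7,p,2)\le 23s/3$ and $S(16s,7,p)\ge31s/4$.*

For example,
$$L(48,7,4,2)\le23<S(48,7,4),\qquad L(2109,325,3,2)=26<S(2109,325,3).$$
The residue classes in (ii) together contain almost all integers, which gives the following.

**Corollary 1.1.** *There is a set of positive integers $k$ of natural density one with the following property. For each such $k$ there are an integer $a$ and a constant $c>0$ such that, for all sufficiently large $p$ and $n=a(p-1)$,*
$$S(n,k,p)-L(n,k,p,2)\ge cp.$$
*In particular, no minimal design with these parameters is a disjoint union of covering designs.*

### The method

The proof consists of a construction and a lower bound. Good coverings with large blocks come from repeating the points of a projective plane, as in [Mil79] and the Fano configuration of [CS23]. If the line size does not divide $k$, some places on the tickets remain empty. For (i) and (ii) we fill them with new balls placed along blocking sets. Only pairs of new balls remain uncovered, and one ticket can deal with these pairs for several classes at once.

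The harder task is to show that no collection of separate coverings does as well. We use fractional matchings, following [Für81, FKS93], to reduce this to coverings built on a plane. We then bound pairwise intersecting families of blocking sets, using a refinement of the count behind Bruen's bound [Bru71].

## 2. Definitions and notation

We regard a design as a hypergraph $H=(X,\mathcal B)$, with the balls as *vertices* and the tickets as *blocks*. We allow blocks of size at most $k$, since they can be filled up arbitrarily when $|X|\ge k$. A *covering* is such a hypergraph in which every pair of vertices lies in a block. Thus $C(v,k,2)$ is defined for all $v\ge0$ and vanishes for $v\le1$. Admitting these small classes can only decrease $S(n,k,p)$.

The *star* $\mathcal B_x$ of a vertex $x$ is the set of blocks containing it, and its *degree* is $d(x)=|\mathcal B_x|$. The *dual* of $H$ has ground set $\mathcal B$, and its edges are the distinct non-empty stars. The dual of a covering is *intersecting*: any two edges meet.

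A *fractional matching* assigns weights $z(e)\ge0$ to the edges of a hypergraph, with total weight at most $1$ at each element of the ground set. The dual of $H$ has the fractional matching
$$z(e)=|\{x:\mathcal B_x=e\}|/k. \tag{1}$$

Throughout, $q\ge3$ is an integer, and
$$\varphi(d)=d-1+\frac1d,\qquad N=q^2+q+1,\qquad f=\varphi(q+1)=\frac N{q+1}.$$

A *blocking set* in a projective plane of order $q$ is a set $T$ of points meeting every line. It is *non-trivial* if it contains no line. Its *excess* is $\varepsilon(T)=|T|-q-1$. For a line $\ell$ we write $i_\ell(T)=|T\cap\ell|-1$.

## 3. Preliminaries

### 3.1. Upper bounds

If the vertices are divided into $s$ classes and every pair within a class lies in a block, then we have a lottery design for $p=s+1$. Blocks may meet several classes.

To describe a class, we identify its blocks with the points of a plane and specify the star of each vertex.

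**Lemma 3.1.** *With the parameters of part (i) of the Main Theorem, $L(n,k,p,2)\le13s$.*

*Proof.* Take the plane of order $3$ with point set $\mathbb Z_{13}$ and lines the translates of $\{0,1,3,9\}$. The set $T=\{1,3,4,9,10,12\}$ and its complement both meet every line. We use two kinds of class.

A *guest* has $m$ vertices with star $\ell$ for each line $\ell$, and two more vertices whose stars are $T$ and its complement. It has $13m+2$ vertices and $13$ blocks of size $k$. Exactly one of its pairs is uncovered.

For a *host*, fix a point $P$. Take $m-2$ vertices for each of the four lines through $P$, and $m+1$ for each of the other nine lines. This is a covering of $13m+1$ vertices. Twelve of its blocks have size $k$, while the block $P$ has size $k-9$.

Each host therefore has room for the missing pairs of four guests. Take $\lceil s/5\rceil$ hosts and $\lfloor4s/5\rfloor$ guests. ∎

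**Lemma 3.2.** *With the parameters of part (ii), $L(n,k,p,2)<sN+\rho qs/k+1$.*

*Proof.* The points of $\mathrm{PG}(2,r^2)$ can be partitioned into $q-r+1$ Baer subplanes, each of which meets every line [Hir98, Ch. 4]. Form a class with $m$ vertices for each line and $\rho$ *new* vertices for each of these subplanes. Its $N$ blocks have size $k$. Every uncovered pair consists of two of its $\tau=\rho(q-r+1)$ new vertices.

Take $s$ such classes. One further block can hold all the new vertices of $\lfloor k/\tau\rfloor$ classes. Since $k(r-1)\ge q\tau$, we have
$$\frac1{\lfloor k/\tau\rfloor}\le\frac{\tau}{k-\tau}\le\frac{\rho q}k.$$
Hence $\lceil\rho qs/k\rceil$ further blocks suffice. ∎

### 3.2. Constraints from fractional matchings

We use three published results.

**Theorem 3.3.** *Let $z$ be a fractional matching of a hypergraph $F$ with non-empty edges.*

*(a) (Füredi [Für81].) If $F$ is intersecting and $(q+1)$-uniform, and $\sum_e z(e)>q$, then $F$ contains the lines of a projective plane of order $q$.*

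*(b) (Füredi–Kahn–Seymour [FKS93].) If $F$ is intersecting, then $\sum_e z(e)/\varphi(|e|)\le1$.*

*(c) (Anegg–Angelidakis–Zenklusen [AAZ21].) $F$ has at least $\displaystyle\sum_e\frac{z(e)}{|e|-(|e|-1)z(e)}$ pairwise disjoint edges.*

Part (b) is the theorem of [FKS93] for intersecting hypergraphs, applied with edge weights $1/\varphi(|e|)$. It reduces the problem of bounding $S$ to coverings with exactly $N$ blocks.

**Proposition 3.4.** *Let $k\ge12q^3$ and let $a\ge kf-q$ be real. Suppose that every covering with $N$ blocks has at most $a$ vertices. Then*
$$S(n,k,s+1)\ge sN+\frac{2q+1}{k}(n-sa).$$

*Proof.* Put $\lambda=2q+1$. It suffices to prove that $j=C(v,k,2)$ satisfies
$$\lambda(v-a)/k\le j-N \tag{2}$$
for every $v\geq0$, and then sum over the classes.

The function $1/\varphi(x)$ has second derivative $2(x^3-3x+1)/(x^2-x+1)^3$, which is positive for $x\ge2$. Its values at $1,2,3$ are $1,2/3,3/7$. It is therefore convex on the positive integers. Comparing it with its chord through $D$ and $D+1$ gives
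$$\frac1{\varphi(d)}\ge\frac{2D^2(D+1)-(D^2+D-1)d}{D^4+D^2+1}$$
for all positive integers $d,D$. Apply Theorem 3.3(b) to (1), and use $\sum_x d(x)\le jk$. We obtain
$$2D^2(D+1)\,v/k-(D^2+D-1)j\le D^4+D^2+1$$
for $v\geq2$. This inequality is immediate for $v\le1$.

For $D=q$ and $D=q+1$, it becomes an equality on substituting $(v/k,j)=(f,N)$. So for these two values of $D$ it reads
$$j-N\ge\sigma_D\left(\frac vk-f\right),\qquad \sigma_D=2D+\frac{2D}{D^2+D-1}.$$
As $a\ge kf-q$, it follows that
$$\frac{\lambda(v-a)}k\le\frac{\lambda}{\sigma_D}(j-N)+\frac{\lambda q}k. \tag{3}$$

If $j>N$, take $D=q+1$. Since $\sigma_{q+1}\ge\lambda+1$, the right side of (3) is at most $j-N-1/(\lambda+1)+\lambda q/k$.

If $j<N$, take $D=q$. Since $\sigma_q\le\lambda-5/11$, the right side is at most $j-N-5/(11\lambda)+\lambda q/k$.

Both bounds give (2), because $k\ge12q^3\ge 11q\lambda^2/5\geq q\lambda(\lambda+1)$. For $j=N$, inequality (2) is the hypothesis. ∎

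The next bound will show that the designs of Lemma 3.1 are minimal when $k\ge17s$.

**Lemma 3.5.** *Every $(n,k,s+1,2;j)$-lottery design satisfies $15j\ge112n/k-169s$.*

*Proof.* Suppose there are $n_0$ vertices of degree zero. The dual has at most $s-n_0$ pairwise disjoint edges. Choose a fractional matching $z$ of maximum total weight which is an extreme point of the fractional matching polytope. At most $j$ edges have positive weight, and $\sum z(e)\ge(n-n_0)/k$ by (1).

For an edge of size $d$ and weight $z>0$, we have
$$\frac{169}{d-(d-1)z}+\frac3z\ \ge\ \frac{\big(13+\sqrt{3(d-1)}\big)^2}{d}\ \ge\ 112-12d.$$
The first inequality is Cauchy–Schwarz. For the second, $d(112-12d)$ equals $100,176,228,256$ for $d=1,2,3,4$, and is at most $260$ thereafter. The corresponding squares are at least $169,217,238,256$, and at least $271$ thereafter.

Multiply by $z$ and sum over the edges of positive weight. Theorem 3.3(c) and $\sum|e|z(e)\le j$ give
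$$169(s-n_0)+3j\ge112(n-n_0)/k-12j.$$
Adding $169n_0\ge112n_0/k$ proves the lemma. ∎

### 3.3. Excess and blocking sets

We now study coverings with $N$ blocks. The plane in the following lemma need not be Desarguesian, so the arguments after it use only the plane axioms.

**Lemma 3.6.** *Let $k=(q+1)m+\rho\ge12q^3$ with $1\le\rho\le q$. Suppose there is a covering with $N$ blocks and $v=Nm+g$ vertices, where*
$$h:=\rho(q+1)-g<q.$$
*Then there are a projective plane of order $q$, integers $u_\ell\ge0$ indexed by its lines and having sum $u$, and a list $\mathcal T$ of $g+u$ pairwise intersecting non-trivial blocking sets, such that each point $P$ lies in at most*
$$y(P):=\rho+\sum_{\ell\ni P}u_\ell$$
*members of $\mathcal T$. Moreover,*
$$\sum_{T\in\mathcal T}\varepsilon(T)\le\rho N-(q+1)g, \tag{4}$$
$$\sum_{T\in\mathcal T}i_\ell(T)\le h+qu_\ell\quad\text{for each line }\ell, \tag{5}$$
$$\sum_\ell u_\ell\, i_\ell(T)\ge q-h-(\rho-1)\varepsilon(T)\quad\text{for each }T\in\mathcal T. \tag{6}$$

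*Proof.* The hypothesis gives $v>kf-q=qk+k/(q+1)-q>qk$. So every vertex has degree at least $q+1$. The number of vertices of larger degree is at most $Nk-(q+1)v<q(q+1)$. Since $k\ge q(q+1)(q+2)$, more than $qk$ vertices have degree exactly $q+1$.

By (1) and Theorem 3.3(a), their stars include the lines of a projective plane, whose points must be all $N$ blocks. Every star is then a blocking set. Whenever a star contains a line, shrink it to that line. The result is still a covering.

Let $w_\ell$ vertices now have star $\ell$. Counting incidences in the blocks of $\ell$ gives $v+qw_\ell\le(q+1)k$, or $qw_\ell\le qm+h$. Hence $u_\ell:=m-w_\ell\ge0$. Let $\mathcal T$ list the stars of the remaining $g+u$ vertices. The block $P$ has room for $k-\sum_{\ell\ni P}w_\ell=y(P)$ of them.

Summing $y(P)$ over all points gives $\sum_T|T|\le\rho N+(q+1)u$, which is (4). Summing over the points of $\ell$ gives $\sum_T|T\cap\ell|\le\rho(q+1)+u+qu_\ell$, which is (5). Finally, $T$ meets every other member of $\mathcal T$, so
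$$g+u-1\le\sum_{P\in T}(y(P)-1)=(\rho-1)|T|+u+\sum_\ell u_\ell\, i_\ell(T).$$
This is (6). ∎

Bruen's bound [Bru71] says that a non-trivial blocking set has excess at least $\sqrt q$. We need a refinement: if the excess is close to $\sqrt q$, then no line meets the set in an intermediate number of points.

**Lemma 3.7.** *Let $T$ be a non-trivial blocking set of excess $\varepsilon$ in a plane of order $q$. Let $\ell_0$ be a line and put $i=i_{\ell_0}(T)$. Then $0\le i\le\varepsilon$ and*
$$i(\varepsilon-i)(q+1-i)\le q(\varepsilon^2-q).$$
*In particular, $\varepsilon\ge\sqrt q$.*

*Proof.* Write $i_\ell=i_\ell(T)$. The sum of $i_\ell$ over the lines through a point is $q+\varepsilon$ if the point lies in $T$, and is $\varepsilon$ otherwise. Every line has a point outside $T$, so $0\le i_\ell\le\varepsilon$.

Counting incidences and pairs gives
$$\sum_\ell i_\ell=q+\varepsilon(q+1),\qquad \sum_\ell i_\ell(i_\ell+1)=(q+1+\varepsilon)(q+\varepsilon).$$
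Thus $\sum_\ell i_\ell^2=q^2+q\varepsilon+\varepsilon^2$.

Now group the lines other than $\ell_0$ by their intersection with $\ell_0$. Each of the $i+1$ points of $\ell_0\cap T$ contributes at most $\varepsilon(q+\varepsilon-i)$ to this sum of squares. Each of the other $q-i$ points contributes at most $(\varepsilon-i)^2$. Therefore
$$\begin{aligned}q^2+q\varepsilon+\varepsilon^2&\le i^2+(i+1)\varepsilon(q+\varepsilon-i)+(q-i)(\varepsilon-i)^2\\&=q\varepsilon^2+q\varepsilon+\varepsilon^2-i(\varepsilon-i)(q+1-i).\end{aligned}$$
Rearranging proves the lemma. ∎

Our first consequence is part of the known classification of coverings with $13$ blocks [GLR06]. We include the short proof for large $k$.

**Lemma 3.8.** *If $k=4m+1\ge325$, a covering with $13$ blocks has at most $13m+1$ vertices.*

*Proof.* Otherwise Lemma 3.6 applies with $q=3$, $\rho=1$ and $g\ge2$. Each member of $\mathcal T$ has excess at least $2$ by Lemma 3.7, while the total excess is at most $5$ by (4). So $g=2$ and $u=0$. But then $y(P)=1$ for all $P$, and the two members of $\mathcal T$ cannot meet. ∎

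The second consequence is the main step towards part (ii).

**Proposition 3.9.** *With $r,q,k,m,\rho$ as in part (ii), put $\tau=\rho(q-r+1)$. Every covering with $N$ blocks has fewer than $Nm+\tau-2\rho/3$ vertices.*

*Proof.* Suppose a covering has $Nm+g$ vertices, where $g=\tau-\Delta$ and $\Delta\le2\rho/3$. We use $r\ge100\rho\geq100$ throughout. We have
$$h=\rho r+\Delta\le\rho(r+1)<0.02q,$$
so Lemma 3.6 applies. Since $\rho N=(q+r+1)\tau$, subtracting $rg$ from both sides of (4) gives
$$ru+\sum_{T\in\mathcal T}(\varepsilon(T)-r)\le(q+r+1)\Delta\le0.68\rho q. \tag{7}$$
Every term on the left is non-negative, by Lemma 3.7. In particular, $\Delta\ge0$ and $u\le0.68\rho r$.

Call $T\in\mathcal T$ *thin* if $\varepsilon(T)\le r+7$. By (7), at most $0.085\rho q$ members are not thin. As $|\mathcal T|\ge g\ge\rho(q-r)\ge0.99\rho q$, at least $0.9\rho q$ members are thin.

Let $T$ be thin, with excess $\varepsilon$. By (6),
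$$\sum_\ell u_\ell\,i_\ell(T)\ge q-\rho(2r+8)\ge0.97q.$$
So there is a line $\ell$ with $u_\ell>0$ and
$$i:=i_\ell(T)\ge\frac{0.97q}{0.68\rho r}>140.$$
Lemma 3.7 gives
$$i(\varepsilon-i)\le\frac{q(14r+49)}{q-r-6}<15r.$$
Hence $\varepsilon-i<0.11r$, and so $i>0.89r$.

Summing over the thin members, we obtain
$$\sum_{\ell:\,u_\ell>0}\ \sum_{T\in\mathcal T}i_\ell(T)>0.9\rho q\cdot0.89r>0.8\rho qr.$$
By (5), the same sum is at most $(h+q)u\le1.02q\cdot0.68\rho r<0.7\rho qr$. This is a contradiction. ∎

## 4. Proof of the main theorem

### 4.1. The three families

**(i)** The upper bound on $L$ is Lemma 3.1. By Lemma 3.8, we may apply Proposition 3.4 with $q=3$ and $a=13m+1=kf-9/4$. This gives the bound on $S$.

Since $n\ge(13k-9)s/4$, Lemma 3.5 gives
$$L(n,k,p,2)\ge13s-\frac{84s}{5k}.$$
This exceeds $13s-1$ when $k\ge17s$.

**(ii)** Put $a=Nm+\tau-2\rho/3$. Then $kf-a\le\rho(r+1)\le q$. Propositions 3.9 and 3.4 give
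$$S(n,k,p)\ge sN+\frac{2q+1}{k}\cdot\frac{2\rho s}3>sN+\frac{4\rho qs}{3k}.$$
Now subtract the bound of Lemma 3.2.

**(iii)** Section 5 lists $23$ blocks covering all pairs within three classes of $16$ vertices. Taking $s/3$ disjoint copies gives the upper bound on $L$. The bound on $S$ follows by summing the inequality
$$8\,C(v,7,2)\ge7v-50 \tag{8}$$
over the classes.

For $v\le7$, inequality (8) is trivial. For $8\le v\le22$ it follows from the exact values below, which belong to the classification of coverings with at most $13$ blocks [Mil79, GLR06]; see also [GS07].

| $v$ | 8–10 | 11 | 12 | 13–14 | 15 | 16 | 17 | 18 | 19 | 20 | 21–22 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $C(v,7,2)$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |

Horsley [Hor17] proved that if $3\le k<v$, $R=\lceil(v-1)/(k-1)\rceil$ and $R(k-1)-(v-1)<R-1$, then $C(v,k,2)\ge v(R+1)/(k+1)$. For $23\le v\le25$ this gives $C(v,7,2)\ge5v/8$, which implies (8).

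For $26\le v\le28$, every vertex has degree at least $5$, and $C(v,7,2)\ge5v/7$ suffices. For $v\ge29$, counting pairs gives $C(v,7,2)\ge v(v-1)/42\ge(7v-50)/8$. ∎

### 4.2. Almost all ticket sizes

*Proof of Corollary 1.1.* For a prime $r\ge100$, put $M_r=r^2+1$ and $b_r=\lfloor r/100\rfloor$. Let $E_r$ be the set of positive integers congruent modulo $M_r$ to one of $1,\dots,b_r$. Part (ii) applies to all but finitely many members of $E_r$. It therefore suffices to show that the density of $\bigcup_{r\le R}E_r$ tends to $1$ as $R\to\infty$. We use the second moment method.

The density of $E_r$ is $\pi_r=b_r/M_r\le1/r$. We have $\sum_r\pi_r=\infty$, since the sum of the reciprocals of the primes diverges.

For $r<r'$, write
$$\gamma=\gcd(M_r,M_{r'}),\qquad M_r=\alpha\gamma,\qquad M_{r'}=\beta\gamma.$$
By the Chinese remainder theorem, the density of $E_r\cap E_{r'}$ is at most
$$b_r\left(\frac{b_{r'}}\gamma+1\right)\frac{\gamma}{M_rM_{r'}}\le\pi_r\pi_{r'}+\frac1{r\beta}. \tag{9}$$
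We claim that $W=\sum_{r<r'}1/(r\beta)$ is finite.

*Pairs with $\beta>r^{1/4}$.* Fix $r$, the divisor $\gamma$ of $M_r$, and the class of $r'$ modulo $\gamma$. The smallest such $r'$ contributes at most $r^{-1/4}$ to $\sum1/\beta$. The others contribute at most $\sum_{i\ge1}\gamma/(r+i\gamma)^2\le1/r$.

The class of $r'$ is a square root of $-1$ modulo $\gamma$, and the number of such roots is at most the number of divisors of $\gamma$. By the divisor bound, there are $O(r^{1/8})$ choices of $\gamma$ and the class. So these pairs contribute $O\big(\sum_r r^{-9/8}\big)$ to $W$.

*Pairs with $r\ge\beta^4$.* Fix $\alpha<\beta$ and put $\theta=\sqrt{\beta/\alpha}$. The equation $\alpha(r'^2+1)=\beta(r^2+1)$ gives
$$0<r'-\theta r=\frac{\theta^2-1}{r'+\theta r}<\frac\theta r,$$
and $r'-\theta r$ strictly decreases along increasing solutions. Take two solutions with $r_1<r_2$, and put $x=r_2-r_1$ and $x'=r_2'-r_1'$. Then $0<\theta x-x'<\theta/r_1$. Hence the positive integer $\beta x^2-\alpha x'^2$ satisfies
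$$1\le\beta x^2-\alpha x'^2=\alpha(\theta x-x')(\theta x+x')<\frac{2\beta x}{r_1}.$$
Thus $r_2>\big(1+1/(2\beta)\big)r_1$. The sum of $1/r$ over solutions with $r\ge\beta^4$ is therefore at most $(2\beta+1)/\beta^4$. Multiplying by $1/\beta$ and summing over $\alpha<\beta$ gives a convergent series. This proves the claim.

Let $Z(k)$ count the primes $100\le r\le R$ with $k\in E_r$. Over a period, $Z$ has mean $\mu=\sum_{r\le R}\pi_r$. By (9), its variance is at most $\mu+2W$. Chebyshev's inequality bounds the density of $\{k:Z(k)=0\}$ by $(\mu+2W)/\mu^2$, which tends to zero. ∎

## 5. A configuration with 23 tickets

Start with the Fano configuration (E) of [CS23], which covers the balls $1,\dots,14$ with seven tickets of size six. Add ball $15$ to the three tickets containing $1$ and $2$, and add ball $16$ to the other four. The only uncovered pairs join $16$ to $1$, $2$ and $15$. The columns below are three copies of this configuration.

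| Balls 1–16 | Balls 17–32 | Balls 33–48 |
|---|---|---|
| 1,2,3,4,9,10,15 | 17,18,19,20,25,26,31 | 33,34,35,36,41,42,47 |
| 1,2,5,6,13,14,15 | 17,18,21,22,29,30,31 | 33,34,37,38,45,46,47 |
| 1,2,7,8,11,12,15 | 17,18,23,24,27,28,31 | 33,34,39,40,43,44,47 |
| 3,4,5,6,11,12,16 | 19,20,21,22,27,28,32 | 35,36,37,38,43,44,48 |
| 3,4,7,8,13,14,16 | 19,20,23,24,29,30,32 | 35,36,39,40,45,46,48 |
| 5,6,7,8,9,10,16 | 21,22,23,24,25,26,32 | 37,38,39,40,41,42,48 |
| 9,10,11,12,13,14,16 | 25,26,27,28,29,30,32 | 41,42,43,44,45,46,48 |

The nine missing pairs are covered by two shared tickets:
$$(1,2,15,16,33,34,48),\qquad(1,17,18,31,32,47,48).$$
Any four balls include two from one class, so these $23$ tickets guarantee two matches. By (8), a disjoint union of covering designs needs at least $24$.

## 6. Conclusion

For almost every ticket size, the lottery numbers are not always given by the best sum of covering numbers. The saving comes from classes that are very nearly covered and can share the tickets that complete them.

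Two questions remain. Our results do not decide whether $L=S$ always holds for $k=4,5,6$, or whether it fails somewhere for every sufficiently large $k$. Also, our designs still have a partition into $p-1$ classes with all internal pairs covered. We do not know whether some minimal lottery design always has this weaker property.
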